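\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\cG}{\mathcal{G}}

\title{Hyperbolic Memory Is a Worst-Case Optimal Affine Learning Rule\\ for Near-Contractive Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If the best response map of a game is within $\delta$ of a contraction with constant $L<1$, then iterating it leaves the players, in the limit, within $2\delta/(1-L)$ of their best responses. We determine how far a better learning rule can reduce this amplification. On convex action sets, and in every norm, fictitious play with weight proportional to $1/k$ on the play $k$ rounds ago reduces it to
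\[
\frac{2\delta}{L}\,\ln\frac1{1-L}.
\]
The rule does not use $L$, $\delta$, or the norm. We prove that this value is exactly the worst-case optimum among all rules that respond to affine combinations of past play, including rules with momentum, optimism, or anchoring. The hard games are near-contractive in the maximum norm. They have $O(T^2)$ players for $T$ rounds of a rule with preset coefficients, and infinitely many players for adaptive coefficients. For general maps in dimension $O(T^2)$, the lower bound holds against every deterministic algorithm that is not told the norm. Behind these results is a sharp approximate fixed point theorem for self-maps of convex sets satisfying $\|K(x)-K(y)\|\le\min\{R,\,L\|x-y\|+\epsilon\}$. Finally, we give a perturbed Cournot market with $N$ firms in which, from a suitable start, best response and fictitious play amplify the perturbation by order at least $N$, while hyperbolic memory amplifies it by $O(\ln N)$.
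\end{abstract}

\section{INTRODUCTION}\label{sec:intro}

Contraction of the best response map is one of the standard reasons to expect that repeated play will reach a Nash equilibrium (NE). Utilities, however, are rarely known exactly, and an arbitrarily small perturbation can destroy both the contraction property and the convergence of play. Arefizadeh, Arefizadeh, Etesami, and Bolouki \cite{AAEB} proposed to study such games by writing the map $K$ of the dynamics as a contraction $C$, with constant $L<1$, plus a remainder of size at most $\delta$. Their main theorem traps the iterates of $K$ in a ball of radius $\delta/(1-L)$ around the fixed point of $C$.

No choice of dynamics can shrink that radius. The scalar map $K(x)=Lx$ is within $\delta$ of both contractions $Lx\pm\delta$, whose fixed points are $\pm\delta/(1-L)$. But the players are not concerned with the fixed point of an auxiliary map. What makes a profile $x$ an approximate NE is a small \emph{residual} $\|x-K(x)\|$. Iteration guarantees a limiting residual of $2\delta/(1-L)$, whereas the fixed point of $C$ has residual at most $\delta$. When the contraction is weak, these two numbers are far apart. The purpose of this paper is to find the residual that learning can guarantee, and a rule that guarantees it.

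\subsection{Related Work}

The analysis of a game through a nearby well-behaved game was developed for potential games by Candogan, Ozdaglar, and Parrilo \cite{COP}, and for contractions in \cite{AAEB}. The factor $1/(1-L)$ for inexact iteration goes back to Ostrowski \cite{Ost}.

Maps with $\|K(x)-K(y)\|\le L\|x-y\|+\epsilon$ and $L<1$ are called roughly contractive. Phu and Truong \cite{PT} obtained the residual bound $\epsilon/(1-L)$ for them. Phu \cite{Phu} showed that on closed convex sets of finite dimension there are points with residual below $\epsilon$. That is an existence statement and does not provide a learning rule. Goebel \cite{Goe} proved that an $L$-Lipschitz self-map of a closed convex set of diameter $R$, with $L\ge1$, has infimal residual at most $R(1-1/L)$, and that this is sharp in general Banach spaces. Kirk \cite{Kirk} studied the same question for H\"older maps.

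For iterations in normed spaces, Bravo, Cominetti, and Pavez-Sign\'e \cite{BCP} bound the residual of the inexact Krasnosel'skii--Mann method. The closest result we know is that of Lee \cite[Theorem~2]{Lee}. It shows that $T$ steps of a dual Halpern iteration, with coefficients that depend on $T$ and errors of size $\delta$, give residual $O(R/T+\delta\ln T)$ for a nonexpansive map on a set of diameter $R$. A logarithmic upper bound is thus already available. To our knowledge, it was not known whether any unbounded amplification is necessary, what its exact value is, or whether one rule attains that value for all parameters.

Our lower bound borrows several tools. Recursive optimal transport metrics, and their realization in the maximum norm, were used by Bravo and Cominetti \cite{BC} and by Contreras and Cominetti \cite{CC} to obtain tight bounds for error-free iterations. To bound such a metric for all rules at once, we use two counting arguments on words. One is modeled on the Chen--Fox--Lyndon factorization \cite{CFL}, and the other is the Golod--Shafarevich inequality \cite{GS} for words with forbidden factors.

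\subsection{Contributions}

\begin{itemize}
\item We show that fictitious play with hyperbolic memory has limiting residual at most $\frac{2\delta}{L}\ln\frac1{1-L}$ on convex action sets, in every norm (Theorem~\ref{th:upper}). The theorem applies to any modulus of $K$ as long as play stays bounded, so the rule benefits from all decompositions of $K$ without computing any. For $L<1$, power-law memory comes arbitrarily close to the same value at a polynomial rate (Proposition~\ref{prop:rate}).
\item We find the exact worst case, over convex subsets of normed spaces, of the infimal residual of a self-map with $\|K(x)-K(y)\|\le\min\{R,L\|x-y\|+\epsilon\}$, for all $L>0$ and $0<\epsilon\le R$ (Theorems~\ref{th:upper} and~\ref{th:static}). The formula replaces the bound of Phu and Truong by a logarithm, and it recovers Goebel's constant as $\epsilon\to0$.
\item For $L\le1$, we prove that no affine rule improves on this value in games with the maximum norm and sufficiently many players. For general maps in sufficiently high dimension, neither does any deterministic algorithm that is not told the norm (Theorem~\ref{th:games}). In particular, the logarithm in \cite{Lee} cannot be removed by such methods.
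\item We extend the upper bound for $L<1$ to time-varying perturbations and asymptotically accurate estimates (Proposition~\ref{prop:est}). We also separate hyperbolic memory from all step-size rules in a Cournot market (Proposition~\ref{prop:cournot}).
\end{itemize}

\subsection{Organization}

Sections~\ref{sec:notions} and~\ref{sec:problem} fix the terminology and state the problem. Section~\ref{sec:main} proves the upper and lower bounds. Section~\ref{sec:cournot} treats the Cournot market, and Section~\ref{sec:conclusion} concludes. The proof of the finite-time estimate is in Appendix~I.

\section{Notions and Terminology}\label{sec:notions}

Consider a game in which player $i$ has a convex action set $\mathcal A_i$ and utility $u_i+\Delta u_i$, where $u_i$ is a nominal utility and $\Delta u_i$ is a perturbation. The action profiles form a nonempty convex subset $D$ of a real normed space. If there are infinitely many players, we consider bounded real profiles, and ``maximum norm'' means the supremum norm.

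We write $K:D\to D$ for a selection of the joint best response of the perturbed game. It need not be continuous, and our upper bounds hold for any other response map as well. The \emph{residual} of a profile is
\[
r(x)=\|x-K(x)\|.
\]
In the maximum norm, if every utility is $\ell$-Lipschitz in the player's own action, then no player can gain more than $\ell\,r(x)$ by deviating from $x$.

\begin{definition}(Decomposition and Modulus)
The map $K$ has an \emph{$(L,\delta)$-decomposition} if there is an $L$-Lipschitz map $C$ with $\|K(x)-C(x)\|\le\delta$ on $D$. A \emph{modulus} is a continuous nondecreasing function $\omega:[0,\infty)\to[0,\infty)$, possibly with $\omega(0)>0$. It is a modulus of $K$ if $\|K(x)-K(y)\|\le\omega(\|x-y\|)$ for all $x,y\in D$.
\end{definition}

An $(L,\delta)$-decomposition gives the modulus $Ls+\epsilon$ with $\epsilon=2\delta$. If, in addition, the range of $K$ has diameter at most $R$, it gives the modulus
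\begin{equation}\label{eq:mod}
\omega(s)=\min\{R,\ Ls+\epsilon\}.
\end{equation}

In round $t=0,1,\dots$, the players hold a belief $x^t$ and play $y^t=K(x^t)$.

\begin{definition}(Affine Rule)
A learning rule is \emph{affine} if each $x^t$ is a combination of $x^0,y^0,\dots,y^{t-1}$ with real coefficients that sum to one. The rule is \emph{preset} if these coefficients are fixed in advance. Otherwise they may depend on anything, including the game.
\end{definition}

Best response, fictitious play, and Halpern's iteration are preset affine rules. So are the unprojected momentum, optimistic, and extragradient methods with fixed schedules, applied to $x-K(x)$, when each evaluation of $K$ is counted as a round. Anderson acceleration is affine but not preset.

\begin{definition}(Hyperbolic Memory)
\emph{Fictitious play with hyperbolic memory} starts at any $x^0\in D$ and sets
\begin{equation}\label{eq:hyp}
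x^t=\frac1{H_t}\sum_{k=1}^t\frac{y^{t-k}}{k},\qquad H_t=\sum_{k=1}^t\frac1k,\qquad t\ge1.
\end{equation}
\end{definition}

Under this rule, a player needs only the observed actions and her own utility.

\section{Problem Formulation}\label{sec:problem}

We seek the smallest limiting residual that a learning rule can guarantee from a decomposition of $K$, uniformly over the number of players and the norm. To state the answer, we associate with a modulus $\omega$ the quantities
\begin{equation}\label{eq:rho}
\varphi(u)=\sup\{s\ge0:\ s\le\omega(us)\},\qquad \rho(\omega)=\int_0^1\varphi(u)\,du .
\end{equation}
For $\omega(s)=Ls+\epsilon$ with $0<L<1$, we have $\varphi(u)=\epsilon/(1-Lu)$, and hence
\begin{equation}\label{eq:Lambda}
\rho(\omega)=\epsilon\Lambda(L),\qquad \Lambda(L)=\frac1L\ln\frac1{1-L}=1+\frac L2+\frac{L^2}3+\cdots .
\end{equation}
Plain iteration gives $\varphi(1)=\epsilon(1+L+L^2+\cdots)$ instead.

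For the modulus \eqref{eq:mod}, with $L>0$ and $0<\epsilon\le R<\infty$, let $\beta_*=\max\{1-L,\epsilon/R\}$. Then $\varphi(u)=\epsilon/(1-Lu)$ for $u\le(1-\beta_*)/L$, and $\varphi(u)=R$ on the rest of $[0,1]$. Thus $\rho(\omega)$ equals
\begin{equation}\label{eq:rhostar}
\rho_*(L,\epsilon,R)=\frac1L\Big(\epsilon\ln\frac1{\beta_*}+R(\beta_*-1+L)\Big).
\end{equation}
This is $\epsilon\Lambda(L)$ if $(1-L)R\ge\epsilon$, and it is $R(1-\frac1L)+\frac\epsilon L(1+\ln\frac R\epsilon)$ otherwise. We will show that rule \eqref{eq:hyp} guarantees $\rho_*$, and that this guarantee cannot be lowered.

\section{Main Results for Dynamics in Games}\label{sec:main}

We begin with the upper bound. Under \eqref{eq:hyp}, two beliefs formed within $t^u$ rounds of time $t$ share asymptotically all but a fraction $u$ of their weight. The weight that they do not share lies on rounds that are about equally recent. This gives a closed inequality at each time scale $u$.

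\begin{lemma}\label{lem:scales}
Let $\{y^t\}$ be bounded and let $\{x^t\}$ satisfy \eqref{eq:hyp}. Suppose that $\omega$ is a modulus, that $\gamma_t\to0$, and that
\begin{equation}\label{eq:seq}
\|y^s-y^{s'}\|\le\omega(\|x^s-x^{s'}\|)+\gamma_s+\gamma_{s'}\qquad\text{for all }s,s'.
\end{equation}
Then
\[
\limsup_{t\to\infty}\ \frac1{H_t}\sum_{k=1}^t\frac{\omega(\|x^t-x^{t-k}\|)}k\le\rho(\omega).
\]
\end{lemma}

\begin{proof}
For $0<u<1$, let $I_t(u)$ be the set of integers in $[t-t^u,t]$, and put
\[
f(u)=\limsup_{t\to\infty}\ \max_{s,s'\in I_t(u)}\omega(\|x^s-x^{s'}\|).
\]
The function $f$ is nondecreasing. It is bounded by $F=\sup_{s,s'}\omega(\|x^s-x^{s'}\|)<\infty$.

Fix $u<v<1$, let $t$ be large, and let $s\in I_t(u)$. Call a round $j$ old if $j<t-t^v$. An old round has weight $1/((s-j)H_s)$ in $x^s$, which is at least its weight in $x^t$. Therefore,
\[
x^s=\sum_{j\text{ old}}\frac{y^j}{(t-j)H_t}+\sum_{j<s}\lambda_{s,j}\,y^j,
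\qquad \lambda_{s,j}\ge0,\qquad \sum_j\lambda_{s,j}=m_t:=\frac{H_{\lfloor t^v\rfloor}}{H_t}.
\]
The first sum does not depend on $s$, and $m_t\to v$. The mass that $\lambda_{s,\cdot}$ places on $I_t(v)$ is $H_{\lfloor t^v\rfloor-(t-s)}/H_s$. This also tends to $v$, uniformly over $s\in I_t(u)$, so the mass on old rounds is $o(1)$. For $s,s'\in I_t(u)$, it follows that
\[
\|x^s-x^{s'}\|\le\frac1{m_t}\sum_{j,j'}\lambda_{s,j}\lambda_{s',j'}\|y^j-y^{j'}\|
\le v\max_{j,j'\in I_t(v)}\|y^j-y^{j'}\|+o(1).
\]
By \eqref{eq:seq}, the last maximum has upper limit at most $f(v)$. Hence $f(u)\le\omega(vf(v))$. If $f$ is continuous at $u$, letting $v\downarrow u$ gives $f(u)\le\omega(uf(u))$, and so $f(u)\le\varphi(u)$. As $f$ is monotone, this holds for almost every $u$.

Now fix $n$ and divide the lags into the groups $t^{(i-1)/n}<k\le t^{i/n}$, $1\le i\le n$, placing $k=1$ in the first group. The weight of each group tends to $1/n$. The upper limit in the statement is thus at most $\frac1n\big(\sum_{i=1}^{n-1}f(i/n)+F\big)$. As $n\to\infty$, this tends to $\int_0^1f\le\rho(\omega)$.
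\end{proof}

\begin{thm}\label{th:upper}
Let $D$ be a convex subset of a normed space, let $K:D\to D$ have modulus $\omega$, and let the players follow \eqref{eq:hyp}. If $\{y^t\}$ is bounded, then
\[
\limsup_{t\to\infty}r(x^t)\le\rho(\omega).
\]
Boundedness holds whenever $\omega$ is bounded, or $\omega(s)\le Ls+\epsilon$ with $L<1$. In particular, if $K$ has an $(L,\delta)$-decomposition with $0<L<1$, then
\[
\limsup_{t\to\infty}r(x^t)\le\frac{2\delta}L\ln\frac1{1-L}.
\]
\end{thm}

\begin{proof}
We have
\[
r(x^t)\le\frac1{H_t}\sum_{k=1}^t\frac{\|K(x^{t-k})-K(x^t)\|}{k}\le\frac1{H_t}\sum_{k=1}^t\frac{\omega(\|x^t-x^{t-k}\|)}k,
\]
so Lemma~\ref{lem:scales} applies with $\gamma_t=0$. If $\omega$ is bounded, then so is the range of $K$. If $\omega(s)\le Ls+\epsilon$ with $L<1$, put
\begin{equation}\label{eq:R0}
R_0=\frac{r(x^0)+\epsilon}{1-L}.
\end{equation}
Whenever $\|x-x^0\|\le R_0$, we have $\|K(x)-x^0\|\le LR_0+\epsilon+r(x^0)=R_0$. By convexity, all beliefs and plays stay in this ball. The last claim follows from \eqref{eq:Lambda}.
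\end{proof}

Theorem~\ref{th:upper} is asymptotic. A slightly faster decay of memory gives an explicit rate, as we prove in Appendix~I.

\begin{prop}\label{prop:rate}
Let $K:D\to D$ have modulus $Ls+\epsilon$ with $0<L<1$, and let $R_0$ be as in \eqref{eq:R0}. For $0<\alpha\le1/3$, consider the rule
\[
x^t=\sum_{k=1}^t\big(k^{-\alpha}-(k+1)^{-\alpha}\big)y^{t-k}+(t+1)^{-\alpha}x^0 .
\]
Then, for every $t\ge0$,
\[
r(x^t)\le(1+3\alpha)\,\epsilon\Lambda(L)+\frac{3R_0}{2(1-L)}\,(t+1)^{-\alpha}.
\]
\end{prop}

\subsection{A Map with No Better Approximate Fixed Point}\label{sec:static}

We next construct a map with modulus \eqref{eq:mod} whose residual is at least $\rho_*$ everywhere. Fix $L>0$ and $0<\epsilon\le R<\infty$.

Let $(M,d)$ be a metric space. By a measure we mean a finitely supported real function on $M$, and $\one_p$ denotes the unit mass at $p$. For a measure $\zeta$ of total mass zero, put
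\begin{equation}\label{eq:KR}
\|\zeta\|=\max\Big\{\sum_pf(p)\zeta(p):\ f:M\to\R\text{ is $1$-Lipschitz}\Big\}.
\end{equation}
This is a norm. We use Kantorovich--Rubinstein duality \cite[Theorem~1.14]{Vil}: if $\mu,\nu$ are nonnegative measures of equal mass, then $\|\mu-\nu\|$ is the least cost of transporting $\mu$ to $\nu$ with cost function $d$. In particular, $\|\zeta\|$ depends only on the distances within the support of $\zeta$.

Start from a single point, $M_0=\{o\}$. Given $M_n$, let $X_n$ be the set of measures on $M_n$ of total mass one. Let $M_{n+1}$ consist of $o$ and a formal \emph{label} $[x]$ for each $x\in X_n$, with distances
\begin{equation}\label{eq:metric}
d(o,[x])=R,\qquad d([x],[y])=\min\{R,\ \epsilon+L\|x-y\|\}\quad(x\ne y).
\end{equation}
The triangle inequality follows from that for the norm. By induction, $M_n\subset M_{n+1}$, and distances already assigned do not change. Let $M=\bigcup_nM_n$ and $X=\bigcup_nX_n$, and define
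\[
K_*:X\to X,\qquad K_*(x)=\one_{[x]}.
\]
The set $X$ is an infinite-dimensional normed space once $\one_o$ is taken as its origin. By \eqref{eq:metric}, $K_*$ has the modulus \eqref{eq:mod}. The same construction with only nonnegative measures gives a convex set $X^+$ of diameter at most $R$ and a map $K_*:X^+\to X^+$.

The \emph{rank} of $p\in M$ is the least $n$ with $p\in M_n$. For $p=[x]$, we write $m_p=x$, and we call the points in the support of $m_p$ the \emph{children} of $p$. A child has strictly smaller rank than its parent.

The following lemma handles negative coefficients.

\begin{lemma}\label{lem:round}
Let $\pi$ be a probability measure and let $m$ be a measure of total mass one. There is a probability measure $\hat\pi$, supported within the support of $m$, such that
\[
\|\pi-\hat\pi\|+\|\hat\pi-m\|\le\|\pi-m\|.
\]
If $m\ge0$, one can take $\hat\pi=m$, and we always do so.
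\end{lemma}

\begin{proof}
Take an optimal transport of $\pi+m^-$ to $m^+$. Its cost is $\|\pi-m\|$. Split it into a part with source $\pi$ and a part with source $m^-$, and let $\hat\pi\le m^+$ be the target of the first part. The first part costs at least $\|\pi-\hat\pi\|$. The second moves $m^-$ to $m^+-\hat\pi$, so it costs at least $\|m-\hat\pi\|$.
\end{proof}

\begin{thm}\label{th:static}
For all $L>0$ and $0<\epsilon\le R<\infty$, every $x\in X^+$ satisfies
\[
\|x-K_*(x)\|\ge\rho_*(L,\epsilon,R).
\]
If $L\le1$, the same holds for every $x\in X$. Consequently, $\rho_*(L,\epsilon,R)$ is the largest possible value of $\inf_x\|x-K(x)\|$ among self-maps, with modulus \eqref{eq:mod}, of nonempty convex subsets of normed spaces.
\end{thm}

The proof follows random lines of descent from $[x]$, which start at consecutive times and are driven by the same random letters. The residual pays for every step at which two neighboring lines are apart. Because ranks decrease along each line, the lines cannot merge too often.

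\begin{proof}
The last statement follows from the first and Theorem~\ref{th:upper}. We prove the first two together. Fix $x$, and put $p_0=[x]$ and $r=\|m_{p_0}-\one_{p_0}\|$. Let $n$ be the rank of $p_0$, and let $S$ be the finite set consisting of $p_0$ and all its descendants.

\medskip\noindent\textbf{Step 1: Coupled choices of children.}
Consider all sequences $\bp=(p_0,p_1,\dots,p_k)$ in $S\setminus\{o\}$ that begin with $p_0$ and have $0\le k\le n$. Let $\bp^-$ be $\bp$ without its last entry. Assign the measure $\one_{p_0}$ to the empty sequence. Recursively, let $\pi_\bp$ be the probability measure that Lemma~\ref{lem:round} produces from $\pi_{\bp^-}$ and $m_{p_k}$, and put $\sigma_\bp=\|\pi_\bp-m_{p_k}\|$.

These sequences form a finite tree, rooted at the empty sequence. Sample along its edges using optimal couplings. This gives random points $Z_\bp$ on one finite probability space $(\Omega,P)$ such that $Z_\bp$ has law $\pi_\bp$ and $\mathbb E\,d(Z_{\bp^-},Z_\bp)=\|\pi_{\bp^-}-\pi_\bp\|$. We discard outcomes of probability zero, so $Z_\bp$ is always a child of $p_k$. Lemma~\ref{lem:round} and the triangle inequality give
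\begin{align}
\mathbb E\,d(p_0,Z_{(p_0)})+\sigma_{(p_0)}&\le r,\label{eq:c0}\\
\mathbb E\,d(Z_{\bp^-},Z_\bp)+\sigma_\bp&\le\sigma_{\bp^-}+\|m_{p_{k-1}}-m_{p_k}\|\qquad(k\ge1).\label{eq:c1}
\end{align}
In the case of $X^+$, every $\sigma_\bp$ is zero.

\medskip\noindent\textbf{Step 2: Words.}
Regard $\Omega$ as an alphabet. For a nonempty word $v$, let $v'$ be $v$ without its \emph{first} letter. By induction on length, we define a set $\cG$ of \emph{good} words, together with points $Y(w)$ and sequences $\bp(w)$ that end in $Y(w)$.

The empty word is good, with $Y(\varnothing)=p_0$ and $\bp(\varnothing)=(p_0)$. If $w$ is good and $\xi\in\Omega$, then for $v=w\xi$ we set
\[
Y(v)=Z_{\bp(w)}(\xi),\qquad g(v)=d\big(Y(v),Y(v')\big).
\]
We declare $v$ good if $v'$ is good and $g(v)<R$. In that case, $\bp(v)$ is $\bp(v')$ followed by $Y(v)$.

These definitions are legitimate. The word $v'$ is either empty or equal to $w'\xi$ with $w'$ good, so $Y(v')$ is defined. If $v$ is good, then $Y(v)\ne o$, because $Y(v')\ne o$ and $g(v)<R$. Also,
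\begin{equation}\label{eq:child}
Y(w\xi)\text{ is a child of }Y(w),
\end{equation}
so good words have length at most $n$. Thus $\cG$ is finite. By construction, every prefix and every suffix of a good word is good.

Write $\cG\Omega$ for the set of words $w\xi$ with $w\in\cG$ and $\xi\in\Omega$. It contains all nonempty good words. Call a word \emph{active} if it is good, nonempty, and has $g>0$. Call it \emph{blocked} if it lies in $\cG\Omega$ and has $g=R$. Give each word the multiplicative weight
\[
\mu(\xi_1\cdots\xi_k)=L^kP(\xi_1)\cdots P(\xi_k),\qquad \mu(\varnothing)=1 .
\]
Let $W$, $A$, and $B$ be the total weights of the good, active, and blocked words, respectively.

\medskip\noindent\textbf{Step 3: The residual pays for active and blocked words.}
We claim that
\begin{equation}\label{eq:pay}
Lr\ge\epsilon A+RB.
\end{equation}
Write $\sigma(w)=\sigma_{\bp(w)}$. Let $w$ be good and nonempty. Since $g(w)<R$, equation \eqref{eq:metric} gives
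\[
L\|m_{Y(w')}-m_{Y(w)}\|=g(w)-\epsilon\chi(w),
\]
where $\chi(w)=1$ if $w$ is active and $\chi(w)=0$ otherwise. We have $\bp(w)^-=\bp(w')$. Multiplying \eqref{eq:c1} for $\bp(w)$ by $L\mu(w)$, we get
\[
\sum_{\xi}\mu(w\xi)g(w\xi)+L\mu(w)\sigma(w)\le L\mu(w)\sigma(w')+\mu(w)g(w)-\epsilon\mu(w)\chi(w).
\]
For the empty word, \eqref{eq:c0} gives $\sum_\xi\mu(\xi)g(\xi)+L\sigma(\varnothing)\le Lr$. Add these inequalities over all good words.

The terms containing $\sigma$ may be dropped. They vanish in the case of $X^+$. In the case of $X$, we have $L\le1$, and summing over the first letter shows that
\[
\sum_{w\in\cG\setminus\{\varnothing\}}\mu(w)\sigma(w')\le L\sum_{v\in\cG}\mu(v)\sigma(v)\le\sum_{v\in\cG}\mu(v)\sigma(v).
\]
For each nonempty good word $w$, the term $\mu(w)g(w)$ occurs once on each side and cancels. What remains is
\[
\sum_{v\in\cG\Omega\setminus\cG}\mu(v)g(v)+\epsilon A\le Lr .
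\]
The blocked words contribute $RB$ to the sum, which proves \eqref{eq:pay}.

\medskip\noindent\textbf{Step 4: Good words factor into active words.}
We claim that
\begin{equation}\label{eq:factor}
W\le e^A.
\end{equation}
Let $w$ be good and nonempty. Its last letter $\xi$ is an active word, because $Y(\xi)$ is a child of $p_0$. Let $v$ be the longest active suffix of $w$. Every longer suffix has $g=0$, so deleting letters from the front of $w$, one at a time, shows that $Y(w)=Y(v)$.

Remove $v$ and repeat with the remaining prefix, which is good. We obtain a factorization $w=v_1\cdots v_j$ into active words with $Y(v_i)=Y(v_1\cdots v_i)$ for every $i$. By \eqref{eq:child}, the ranks of $Y(v_1),\dots,Y(v_j)$ strictly decrease. Hence the factors are distinct, and $w$ can be recovered from the \emph{set} $\{v_1,\dots,v_j\}$ by sorting. Since $\mu$ is multiplicative,
\[
W\le\prod_{v\text{ active}}\big(1+\mu(v)\big)\le e^A .
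\]

\medskip\noindent\textbf{Step 5: Few blocked words force many good words.}
Let $v\in\cG\Omega\setminus\cG$, and let $b$ be its shortest suffix that is not good. Then $b\in\cG\Omega$ and $b'$ is good, so $b$ is blocked. The part of $v$ before $b$ is a prefix of a good word, and hence is good. Thus every word in $\cG\Omega$ is either a nonempty good word, or a good word followed by a blocked word. The set $\cG\Omega$ has weight $LW$, so
\[
LW\le(W-1)+WB,\qquad\text{that is,}\qquad \beta:=1-L+B\ge\frac1W>0 .
\]

Together with \eqref{eq:factor}, this gives $A\ge\ln(1/\beta)$. Substituting into \eqref{eq:pay}, we obtain
\[
Lr\ge\epsilon\ln\frac1\beta+R(\beta-1+L).
\]
The right side is convex in $\beta>0$, with its minimum at $\epsilon/R$. Under the constraint $\beta\ge1-L$, it is therefore smallest at $\beta_*$. By \eqref{eq:rhostar}, $r\ge\rho_*$.
\end{proof}

\subsection{Lower Bounds for Learning Dynamics}

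The map $K_*$ has the right modulus, but we need the best response map of a game, and it must be close to a genuine $L$-Lipschitz map. We obtain one from a version of McShane's extension formula \cite{McS}.

\begin{lemma}\label{lem:extend}
Let $Q_0$ be a nonempty subset of a normed space $Q$. Let $q:Q_0\to[0,R]$ satisfy $|q(z)-q(z')|\le L\|z-z'\|+2\delta$. There are functions $c,k:Q\to[0,R]$ such that $c$ is $L$-Lipschitz, $|k-c|\le\delta$, and $k=q$ on $Q_0$. If $Q_0$ is finite, then $k$ can be chosen continuous.
\end{lemma}

\begin{proof}
Let $c(z)$ be the projection onto $[0,R]$ of $\inf_{z'\in Q_0}\{q(z')+\delta+L\|z-z'\|\}$. This function is $L$-Lipschitz. For $z\in Q_0$, the infimum lies between $q(z)-\delta$ and $q(z)+\delta$, so $|q-c|\le\delta$ on $Q_0$. Extend $q-c$ to a function $e:Q\to[-\delta,\delta]$, continuously if $Q_0$ is finite. Let $k$ be the projection of $c+e$ onto $[0,R]$.
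\end{proof}

\begin{thm}\label{th:games}
Let $0<L\le1$ and $0<2\delta\le R<\infty$, and put $\rho_*=\rho_*(L,2\delta,R)$.
\begin{enumerate}
\item For every preset affine rule and every $T\ge0$, there are a game with $N=(T+1)(T+2)$ players, real actions, and continuous utilities, and a start $x^0\in[0,R]^N$, with the following properties. The best response map takes values in $[0,R]^N$ and has an $(L,\delta)$-decomposition in the maximum norm. Moreover, $r(x^t)\ge\rho_*$ for all $t\le T$.
\item There are a single game with infinitely many players and real actions, and a start with entries in $[0,R]$, with the following properties. The best response map, which need not be continuous, has entries in $[0,R]$ and has an $(L,\delta)$-decomposition in the maximum norm. Moreover, every affine rule has $r(x^t)\ge\rho_*$ for all $t$.
\item Let $N\ge(T+2)^2$. Consider any deterministic algorithm that chooses points $x^0,\dots,x^T\in\R^N$, each as a function of the earlier values of $K$. There are a norm on $\R^N$ and a continuous map $K:\R^N\to\R^N$, with an $(L,\delta)$-decomposition and a range of diameter at most $R$, such that $r(x^t)\ge\rho_*$ for all $t\le T$.
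\end{enumerate}
For $L<1$ and $R\ge2\delta/(1-L)$, the bound is $\rho_*=\frac{2\delta}L\ln\frac1{1-L}$. For $L=1$, it is $\rho_*=2\delta\big(1+\ln\frac R{2\delta}\big)$.
\end{thm}

\begin{proof}
Construct $K_*:X\to X$ with $\epsilon=2\delta$. Let $\mathcal F$ be the set of $1$-Lipschitz functions $f:M\to[0,R]$. Each of them defines an affine $1$-Lipschitz function $f(x)=\sum_pf(p)x(p)$ on $X$. Since $M$ has diameter $R$, equation \eqref{eq:KR} shows that any two points $x,z\in X$ have a \emph{norming function} $f\in\mathcal F$, meaning that $|f(x)-f(z)|=\|x-z\|$.

1) Run the rule on $K_*$ from $z^0=\one_o$, and let $E=\{z^0,\dots,z^T\}$ be the set of resulting beliefs. Choose a norming function for each pair $(z^s,z^t)$ with $s<t$, and for each pair $(z^t,K_*(z^t))$. This makes $(T+1)(T+2)/2$ functions. List each of them twice, as $f_1,\dots,f_N$, and put $\Phi=(f_1,\dots,f_N)$.

Because of the duplication, deleting any one coordinate $i$ preserves distances on $\Phi(E)$. For $z,z'\in E$, we therefore have $\|\Phi(z)_{-i}-\Phi(z')_{-i}\|_\infty=\|z-z'\|$, and
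\[
|f_i(K_*(z))-f_i(K_*(z'))|\le L\|\Phi(z)_{-i}-\Phi(z')_{-i}\|_\infty+2\delta .
\]
Lemma~\ref{lem:extend} now gives functions $C_i$ and $K_i$ of the opponents' actions, with $C_i$ being $L$-Lipschitz, $K_i$ continuous, and $|K_i-C_i|\le\delta$. They satisfy $K(\Phi(z))=\Phi(K_*(z))$ for $z\in E$. Define
\[
u_i(a)=2a_iC_i(a_{-i})-a_i^2,\qquad \Delta u_i(a)=2a_i\big(K_i(a_{-i})-C_i(a_{-i})\big).
\]
The nominal and perturbed games have best response maps $C$ and $K$. Start at $x^0=\Phi(z^0)$. The map $\Phi$ is affine and the coefficients are preset, so induction gives $x^t=\Phi(z^t)$ for $t\le T$. By the choice of norming functions and Theorem~\ref{th:static}, $r(x^t)=\|z^t-K_*(z^t)\|\ge\rho_*$.

2) Repeat the construction with $E=X$ and two players for every $f\in\mathcal F$. Now $\Phi$ is an affine isometry, and $K\circ\Phi=\Phi\circ K_*$ on all of $X$. The affine subspace $\Phi(X)$ contains $x^0=\Phi(\one_o)$ and is invariant under $K$, so no affine rule leaves it. Every point of it has residual at least $\rho_*$.

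3) We answer the queries while maintaining an affine injection $J:V\to X$, where $V\subset\R^N$ is the affine hull of all queries and answers so far. If the query $x^t$ lies outside $V$, add it to $V$ and extend $J$ by sending it to a point outside the current image. If $K_*(Jx^t)$ lies in $J(V)$, answer with its preimage $y^t$. Otherwise, answer with any $y^t\notin V$, and extend $J$ by $Jy^t=K_*(Jx^t)$. This is always possible, since the final $V$ has dimension at most $2T+1$.

At the end, choose norming functions for all pairs $(Jx^s,Jx^t)$ and $(Jx^t,Jy^t)$. Add at most $2T+1$ members of $\mathcal F$ so that the chosen functions separate the points of $J(V)$. The total is at most $(T+2)^2$, so after padding with zeros they form a map $\Phi:X\to\R^N$. The affine injection $\Phi\circ J$ extends to an affine bijection $\Psi$ of $\R^N$. Define the norm by $\|x-z\|=\|\Psi x-\Psi z\|_\infty$.

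In this norm, $\|y^s-y^t\|\le L\|x^s-x^t\|+2\delta$ and $\|x^t-y^t\|\ge\rho_*$. Also, $\Psi y^t\in[0,R]^N$, and repeated queries received the same answer. Apply Lemma~\ref{lem:extend} to each coordinate of $x^t\mapsto\Psi y^t$, and compose with $\Psi^{-1}$. This gives the required maps $C$ and $K$. Since $K(x^t)=y^t$, the algorithm produces exactly these queries when it is run on $K$.
\end{proof}

\begin{rem}
For $L<1$ and $R=2\delta/(1-L)$, equation \eqref{eq:metric} shows that consecutive iterates of $K_*$ from $\one_o$ are always at distance $R$. In the game of part~2, best response therefore has residual exactly $2\delta/(1-L)$ in every round. In the same game, the residual under hyperbolic memory converges to exactly $2\delta\Lambda(L)$, and no affine rule ever goes below that value. Profiles with residual at most $\delta$ exist there, but affine rules cannot reach them.
\end{rem}

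\begin{rem}
Theorem~\ref{th:games} is a worst-case statement. It makes no claim for the Euclidean norm, for a fixed finite number of players over an unlimited horizon, or for non-affine rules that exploit a known norm. Likewise, we prove sharpness of $\rho(\omega)$ only for the moduli \eqref{eq:mod}, and hence for $Ls+\epsilon$ with $L<1$.
\end{rem}

\subsection{Response to Estimated Beliefs}

As in \cite{AAEB}, the players may only have estimates of one another's behavior. The perturbation may also change from round to round. Neither affects the constant.

\begin{prop}\label{prop:est}
Let $K:D\to D$ be within $\delta$ of an $L$-Lipschitz map $C$, where $0<L<1$. Let the beliefs follow \eqref{eq:hyp}, and let the plays be any points $y^t\in D$ with $\|y^t-C(x^t)\|\le\delta+\gamma_t$, where $0\le\gamma_t\to0$. Then $\limsup_tr(x^t)\le2\delta\Lambda(L)$.
\end{prop}

\begin{proof}
By induction, all beliefs and plays lie within $(\|C(x^0)-x^0\|+\delta+\sup_t\gamma_t)/(1-L)$ of $x^0$. Condition \eqref{eq:seq} holds with $\omega(s)=Ls+2\delta$. Also, $\|y^s-K(x^t)\|\le\omega(\|x^s-x^t\|)+\gamma_s$, so
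\[
r(x^t)\le\frac1{H_t}\sum_{k=1}^t\frac{\omega(\|x^t-x^{t-k}\|)+\gamma_{t-k}}k .
\]
The weighted average of the $\gamma_{t-k}$ tends to zero, and Lemma~\ref{lem:scales} bounds the rest.
\end{proof}

For example, in the maximum norm, suppose that player $i$ responds to her own estimate $\hat x^{t,i}\in D$ of $x^t$. Then the hypothesis holds with $\gamma_t=L\sup_i\|\hat x^{t,i}-x^t\|$, provided that this quantity tends to zero.

\section{Application to Cournot Games}\label{sec:cournot}

The choice of memory already matters in a simple market. Place $N\ge5$ firms on a ring, with indices taken modulo $N$, and let $\theta=2\pi/N$ and $L=\cos\theta$. Firm $j$ produces $a_j\ge0$ at unit cost $c$. It sells at the price $d-a_j+2La_{j-1}$, so the good of its predecessor is a complement to its own. With $b=(d-c)/2>0$, the nominal best response is
\[
C_j(a)=b+La_{j-1}.
\]
This is a contraction in the maximum norm, and every firm produces $a^*=b/(1-L)$ at its fixed point.

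Perturb the unit costs by taking $\Delta u_j(a)=2a_je_j(a_{-j})$, where $|e_j|\le\delta$ and $0<\delta\le b$. Then $K_j=C_j+e_j\ge0$. The gain of firm $j$ from deviating is $(a_j-K_j(a))^2$, so the largest gain of any firm is $r(a)^2$.

By a \emph{step-size rule} we mean $x^{t+1}=(1-\eta_t)x^t+\eta_tK(x^t)$, with arbitrary and possibly adaptive $\eta_t\in[0,1]$. This includes best response, fictitious play, and exponentially fading memory.

\begin{prop}\label{prop:cournot}
For every such perturbation and every start, hyperbolic memory gives
\[
\limsup_tr(x^t)\le2\delta\Lambda(\cos\theta)=(4+o(1))\,\delta\ln N\qquad(N\to\infty).
\]
On the other hand, there are a continuous perturbation and a start from which every step-size rule has, for all $t$,
\[
r(x^t)\ge\delta\cos\frac\pi N\cot\frac{2\pi}N=(1+o(1))\frac{\delta N}{2\pi}.
\]
\end{prop}

\begin{proof}
The first claim is Theorem~\ref{th:upper}. For the second, let $\zeta_j(a)$ be the unique complex number with
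\[
\operatorname{Re}(\zeta_je^{\mathrm i\theta})=a_{j-1}-a^*,\qquad \operatorname{Re}(\zeta_je^{2\mathrm i\theta})=a_{j-2}-a^* .
\]
Put $e_j=\delta\operatorname{Re}\zeta_j/\max\{|\zeta_j|,\delta\}$. This is a continuous function of $a_{-j}$, bounded by $\delta$.

Consider profiles of the form $a_j=a^*+\operatorname{Re}(\zeta e^{-\mathrm ij\theta})$, for which $\zeta_j=\zeta e^{-\mathrm ij\theta}$. If $|\zeta|\ge\delta$, then $K(a)$ has the same form, with amplitude
\[
Le^{\mathrm i\theta}\zeta+\delta\frac{\zeta}{|\zeta|}=\zeta+\Big(\frac\delta{|\zeta|}-\sin^2\theta+\mathrm i\sin\theta\cos\theta\Big)\zeta .
\]
Start with $|\zeta|=\delta/\sin^2\theta$. This lies between $\delta$ and $a^*$, so the quantities are nonnegative. A step of size $\eta$ produces an amplitude of modulus at least $(1-\eta\sin^2\theta)|\zeta|+\eta\delta$. Hence $|\zeta|\ge\delta/\sin^2\theta$ in every round.

The amplitude of $K(a)-a$ then has modulus at least $|\zeta|\sin\theta\cos\theta\ge\delta\cot\theta$. One of its $N$ equally spaced phases lies within $\pi/N$ of the real axis, which gives the stated bound.
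\end{proof}

\section{Conclusion}\label{sec:conclusion}

For games within $\delta$ of a contraction, the factor $1/(1-L)$ in the residual is largely a property of best response dynamics. Hyperbolic memory replaces it by $\frac1L\ln\frac1{1-L}$ on convex action sets, without any knowledge of the decomposition. In the worst case over norms and numbers of players, no affine rule does better. The same argument gives the exact minimal residual for the whole family of moduli $\min\{R,Ls+\epsilon\}$. We have not determined the exact value for other moduli, such as H\"older ones, or the fastest rate at which a rule can approach the optimal constant.

\appendix
\section{Appendix I}

\begin{proof}[Proof of Proposition~\ref{prop:rate}]
Put $S(h)=(h+1)^{-\alpha}$ and $w_k=S(k-1)-S(k)$. The weights $w_k$ decrease and sum to one. Set $y^s=x^0$ for $s<0$, so that $x^t=\sum_{k\ge1}w_ky^{t-k}$ for all $t\ge0$. As in the proof of Theorem~\ref{th:upper}, $\|y^t-x^0\|\le R_0$ for all $t$. Define
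\[
\psi(h)=\frac{\epsilon}{1-L+L(1-\alpha)S(h)},\qquad
\tau(s)=\begin{cases}R_0,&s<0,\\ L\sum_{j\ge1}w_j\tau(s-j),&s\ge0.\end{cases}
\]
We show by induction on $s$ that
\begin{equation}\label{eq:ind}
\|y^t-y^s\|\le\psi(t-s)+\tau(s)\qquad\text{for all }t>s.
\end{equation}
This is clear for $s<0$. Let $s\ge0$ and $h=t-s$, and put $b_j=w_j-w_{j+h}\ge0$. Then
\[
x^t-x^s=\sum_{k=1}^hw_ky^{t-k}-\sum_{j\ge1}b_jy^{s-j},
\]
and both sums have mass $1-S(h)$. The rounds $t-k$ and $s-j$ are between $1$ and $h+j-1$ apart, and $\psi$ is nondecreasing. Coupling the two sums independently, we obtain from the induction hypothesis
\begin{equation}\label{eq:xx}
\|x^t-x^s\|\le\sum_{j\ge1}b_j\big(\psi(h+j-1)+\tau(s-j)\big).
\end{equation}

By the definition of $\psi$, we have $\psi(h+j-1)\le\psi(h)S(h)(h+j)^\alpha$. Since $\sum_{j\ge i}b_j=i^{-\alpha}-(i+h)^{-\alpha}$, summation by parts gives
\[
\sum_{j\ge1}b_j(h+j)^\alpha=\frac{1-S(h)}{S(h)}+\sum_{i\ge2}\big(i^{-\alpha}-(i+h)^{-\alpha}\big)\big((h+i)^\alpha-(h+i-1)^\alpha\big).
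\]
The function $z^{-\alpha}-(z+h)^{-\alpha}$ decreases in $z$. Using the substitution $v=z/(z+h)$, we can therefore bound the last sum by
\begin{align*}
\int_0^\infty\big(z^{-\alpha}-(z+h)^{-\alpha}\big)\,\alpha(z+h)^{\alpha-1}dz
&=\alpha\int_0^1\frac{v^{-\alpha}-1}{1-v}\,dv\\
&=\sum_{n\ge1}\frac{\alpha^2}{n(n-\alpha)}\le\frac{\pi^2\alpha^2}{6(1-\alpha)}\le\alpha .
\end{align*}
Hence $\sum_jb_j\psi(h+j-1)\le\psi(h)\big(1-(1-\alpha)S(h)\big)$. By \eqref{eq:xx} and $b_j\le w_j$,
\[
\|y^t-y^s\|\le\epsilon+L\psi(h)\big(1-(1-\alpha)S(h)\big)+\tau(s)=\psi(h)+\tau(s).
\]
This proves \eqref{eq:ind}, and it follows that
\[
r(x^t)\le\sum_{k\ge1}w_k\psi(k)+\sum_{k\ge1}w_k\tau(t-k).
\]

For $z\in[S(k),S(k-1)]$, we have $S(k)\ge2^{-\alpha}z$. The first sum is therefore at most
\[
\frac{2^\alpha}{1-\alpha}\int_0^1\frac{\epsilon\,dz}{1-L+Lz}\le\frac{1+\alpha}{1-\alpha}\,\epsilon\Lambda(L)\le(1+3\alpha)\,\epsilon\Lambda(L).
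\]

For the second sum, let $J_1,J_2,\dots$ be independent with law $(w_k)$, and let $\nu$ be the least $n$ with $J_1+\dots+J_n>t$. Unfolding the recursion for $\tau$ shows that the sum equals $R_0\,\mathbb E L^{\nu-1}$. By Markov's inequality,
\[
\Pr(\nu\le n)\le\frac{n\,\mathbb E\min\{J_1,t+1\}}{t+1}=\frac n{t+1}\sum_{k=1}^{t+1}k^{-\alpha}\le\frac{n\,(t+1)^{-\alpha}}{1-\alpha}.
\]
Consequently,
\[
\mathbb E L^{\nu-1}=(1-L)\sum_{n\ge1}L^{n-1}\Pr(\nu\le n)\le\frac{(t+1)^{-\alpha}}{(1-\alpha)(1-L)} .
\]
The result follows because $1/(1-\alpha)\le3/2$.
\end{proof}

\end{document}
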